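# A Short Proof of Optimistic Rates for Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the optimistic transfer risk bound of Watkins, Ullah, Nguyen-Tang and Arora [2023] for multi-task representation learning (MTRL). Their argument rests on Bousquet's concentration inequality, and hence on the entropy method. Ours rests on one exponential inequality for non-negative processes, which we prove in two paragraphs from convexity and symmetrization. The same inequality leads to their fixed-point bounds for smooth losses, with the stated logarithmic factors and one assumption fewer. The original statement needs one correction, which vanishes when the additive task diversity parameter is zero. We show by example that this correction is necessary.

## 1 Introduction

In MTRL, a learner fits a shared representation from a class $\mathcal H$ to $t$ source tasks, using $n$ examples and one predictor from a class $\mathcal F$ per task. It then keeps the representation and fits a new predictor to $m$ examples of a target task. Watkins et al. [2023] state that, for diverse tasks and a smooth non-negative loss, the excess target risk is

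$$\tilde O\left(\sqrt{L^*_{\rm source}\frac{C(\mathcal H)+tC(\mathcal F)}{nt}}+\sqrt{L^*_{\rm target}\frac{C(\mathcal F)}{m}}+\frac{C(\mathcal H)+tC(\mathcal F)}{nt}+\frac{C(\mathcal F)}m\right).\tag{1}$$

Here $C(\cdot)$ measures complexity and $L^*_{\rm source},L^*_{\rm target}$ are the optimal risks. The rate is called *optimistic* because its slow terms shrink with these risks.

Their main theorem, Theorem 1, bounds the target risk for any bounded non-negative loss by two local Rademacher fixed points. Their Theorem 2 estimates the fixed points for smooth losses, which gives (1). We keep this numbering. Our contributions are as follows.

1. We prove Theorem 1 without quoting any concentration inequality for suprema or any localization theorem. Section 4 contains the entire proof.
2. We show that the printed bound lacks a cross term involving the additive diversity parameter $\varepsilon$, and is false without it (Section 5).
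3. We prove Theorem 2 by a new argument (Appendix A), which also closes a gap in the original proof.

### 1.1 Our techniques

**Concentration by deleting a sample.** Empirical risk minimization (ERM) needs uniform control in one direction only: no empirical loss should fall far below its mean. We subtract a second-moment penalty inside the supremum and replace the samples, one at a time, by samples that are deleted or doubled according to a fair coin. The penalty recovered on deletion pays for the fluctuation due to that sample. The coins become the Rademacher signs. The samples need not be identically distributed, so multiple tasks require no extra work.

**Localization by a union bound.** We apply the resulting inequality to sublevel sets of the risk, with the same exponential parameter at every level, and sum a geometric series. No reweighted class is needed.

**Smooth losses.** A smooth non-negative loss is the square of a Lipschitz function. We approximate the square roots by a short sequence of envelopes, below which squaring is Lipschitz. The exponential inequality pays for the choice of envelopes.

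### 1.2 Related work

The model and the use of task diversity to join the two stages are due to Tripuraneni et al. [2020]. Watkins et al. [2023] extend the inequality of Bousquet [2002] to several tasks and then follow the reweighting and peeling argument of Bartlett et al. [2005]. Yousefi et al. [2018] obtain multi-task concentration from logarithmic Sobolev inequalities. One could instead quote Klein and Rio [2005], whose proof also uses the entropy method. Our union bound is a form of the usual peeling device.

Lemma 1 is a one-sided Talagrand-type inequality with non-optimal constants, and our contribution is its short proof. Penalties inside the supremum appear in the Gaussian inequality of Vitale [1996] and in the offset complexity of Liang et al. [2015]. The closest result we know in learning theory is the exponential moment bound for offset multiplier processes of Kanade et al. [2024], derived from an exponential Efron–Stein inequality. Our passage from one sample to many is the tensorization used for infimum-convolution inequalities by Maurey [1991] and Samson [2007]. Samson also applies it to empirical processes.

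For smooth losses, Srebro et al. [2010] use fat-shattering dimensions and $\ell_\infty$ covers. Their fixed-point bound has a factor $\log^3m$, whereas Theorem 2 requires $\log^2m$. Our decomposition of squares is in the spirit of the restricted isometry arguments of Bourgain [2014] and Haviv and Regev [2016], recently sharpened by Burstein et al. [2026]. Those works concern linear classes with an $\ell_1$ constraint. Our nets borrow from Maurey's empirical method and from sample compression.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\lesssim$ for inequality up to an absolute constant. Products, powers, minima and maxima of vectors are coordinatewise. The $\sigma_i$ are independent uniform signs and the $\gamma_i$ are independent standard Gaussians, all independent of the data.

## 2 Problem setup and preliminaries

Let $P_0$ be the target distribution and $P_1,\dots,P_t$ the source distributions on $\mathcal X\times\mathcal Y$. The class $\mathcal H$ consists of maps $\mathcal X\to\mathbb R^p$, and $\mathcal F,\mathcal F_0$ consist of maps $\mathbb R^p\to\mathcal Y\subseteq\mathbb R$. As usual, we assume that suprema reduce to countable subclasses, so that they are measurable. The risks are

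$$R_{\rm source}(\boldsymbol f,h)=\frac1t\sum_{j=1}^t\mathbb E_{P_j}\ell(f_j(h(x)),y),\qquad R_{\rm target}(f,h)=\mathbb E_{P_0}\ell(f(h(x)),y).$$

All examples are independent. The pair $(\hat{\boldsymbol f},\hat h)$ is any minimizer of the empirical source risk over $\mathcal F^{\otimes t}\times\mathcal H$. Then $\hat f_0$ is any minimizer over $\mathcal F_0$ of the empirical target risk with $\hat h$ fixed. Given reference functions $\boldsymbol f^*,f_0^*,h^*$ in these classes, put $L^*_{\rm source}=R_{\rm source}(\boldsymbol f^*,h^*)$ and $L^*_{\rm target}=R_{\rm target}(f_0^*,h^*)$.

**Assumption 1.** The loss satisfies $0\le\ell\le b$ on $\mathcal Y\times\mathcal Y$.

**Definition 1** (Task diversity). The tasks are $(\nu,\varepsilon)$-diverse, where $\nu>0$ and $\varepsilon\ge0$, if every $h\in\mathcal H$ satisfies

$$\inf_{f\in\mathcal F_0}R_{\rm target}(f,h)-L^*_{\rm target}\le\frac1\nu\Big(\inf_{\boldsymbol f\in\mathcal F^{\otimes t}}R_{\rm source}(\boldsymbol f,h)-L^*_{\rm source}\Big)+\varepsilon.$$

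**Local Rademacher complexity.** Both stages have the following form. There are $N$ independent examples, and each element $g$ of a class $\mathcal G$ incurs a loss $g_i\in[0,b]$ on example $i$. Set

$$\hat Pg=\frac1N\sum_ig_i,\qquad Pg=\mathbb E\hat Pg,\qquad\varphi(s)=\mathbb E\sup_{g:\,Pg\le s}\frac1N\sum_i\sigma_ig_i,$$

with $\varphi(s)=0$ if the set is empty. The *source class* has $N=nt$ and is indexed by $(\boldsymbol f,h)$. The *target class* has $N=m$ and is indexed by $f\in\mathcal F_0$, conditionally on $\hat h$.

A function $\psi\ge0$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. We call $r^*$ a *fixed point for $\mathcal G$* if it is the largest solution of $\psi(r)=r$ for a sub-root function satisfying $\psi(r)\ge b\varphi(r/b)$. Since $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$,

$$\varphi(s)\le\sqrt{sr^*/b}\qquad\text{for }s\ge r^*/b.\tag{2}$$

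This is the normalization of Watkins et al. [2023, Theorem 15], the precise version of their Theorem 1. They localize to $\{V(g)\le r\}$ for a functional $V(g)\le bPg$. That set contains $\{Pg\le r/b\}$, so each of their fixed points is one of ours. Remark 1 treats localization by the empirical risk.

**Symmetrization.** For independent bounded processes $X_i$ and either choice of sign,

$$\mathbb E\sup_g\ \pm\sum_i\big(X_i(g)-\mathbb EX_i(g)\big)\le2\,\mathbb E\sup_g\sum_i\sigma_iX_i(g).\tag{3}$$

Indeed, replace each mean by an independent copy using Jensen's inequality, multiply the symmetric differences by $\sigma_i$, and split the supremum.

## 3 Main results

**Theorem 1.** *Suppose Assumption 1 holds and the tasks are $(\nu,\varepsilon)$-diverse. Let $r^*_{\rm source},r^*_{\rm target}$ be fixed points for the two classes. For $\delta>0$, put*

$$\alpha_{\rm source}=\frac{r^*_{\rm source}}b+\frac{b\delta}{nt},\qquad\alpha_{\rm target}=\frac{r^*_{\rm target}}b+\frac{b\delta}m.$$

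*With probability at least $1-4e^{-\delta}$,*

$$\begin{aligned}R_{\rm target}(\hat f_0,\hat h)\le{}&L^*_{\rm target}+\varepsilon+26\sqrt{(L^*_{\rm target}+\varepsilon)\,\alpha_{\rm target}}+313\,\alpha_{\rm target}\\&+\frac1\nu\Big(52\sqrt{L^*_{\rm source}\,\alpha_{\rm source}}+288\,\alpha_{\rm source}\Big).\end{aligned}\tag{4}$$

Up to absolute constants, (4) is the original bound except for the $\varepsilon$ under the square root. The two agree when $\varepsilon=0$, and more generally when $\varepsilon\lesssim L^*_{\rm target}+\alpha_{\rm target}$. For every $\varepsilon$, the AM–GM inequality gives the original bound with $2\varepsilon$ in place of $\varepsilon$. Section 5 shows that the original form with coefficient exactly one is false.

For a class $\mathcal Q$ of scalar or vector-valued maps, the worst-case Gaussian width is

$$\mathfrak G_n(\mathcal Q)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{q\in\mathcal Q}\frac1n\sum_i\langle\gamma_i,q(z_i)\rangle.$$

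**Theorem 2.** *Suppose also that each $\ell(\cdot,y)$ is non-negative on $\mathbb R$ with an $H$-Lipschitz derivative, and that each $f\in\mathcal F$ is $L$-Lipschitz. For $m,nt\ge2$, the fixed points can be chosen so that*

$$\begin{aligned}r^*_{\rm target}&\lesssim bH\,\mathfrak G_m^2(\mathcal F_0\circ\hat h)\log^2m,\\ r^*_{\rm source}&\lesssim bH\big(L^2\mathfrak G_{nt}^2(\mathcal H)+\mathfrak G_n^2(\mathcal F)\big)\log^4(nt).\end{aligned}$$

The original Theorem 2 also assumes bounded predictions and has further additive terms. Neither is needed. Substituting $\mathfrak G_n^2(\mathcal Q)\lesssim C(\mathcal Q)/n$, with $\mathcal F_0=\mathcal F$, $\varepsilon=0$ and the other parameters constant, gives (1).

### 3.1 Multi-task learning

Theorem 1 follows from two applications of the next result. For the source class, it is Theorem 3 of Watkins et al. [2023].

**Theorem 3.** *Let $\hat g$ minimize $\hat Pg$ over a class $\mathcal G$ with fixed point $r^*$. Put $L^*=\inf_gPg$ and $\alpha=r^*/b+b\delta/N$. With probability at least $1-2e^{-\delta}$,*

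$$P\hat g\le L^*+26\sqrt{L^*\alpha}+144\alpha.$$

## 4 Proofs

### 4.1 Concentration inequality

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent, bounded, non-negative processes with a common index set. Then*

$$\log\mathbb E\exp\sup_g\sum_i\big(\mathbb EX_i(g)-X_i(g)-\mathbb E[X_i(g)^2]\big)\le3\,\mathbb E\sup_g\sum_i\sigma_iX_i(g).$$

*Proof.* By monotone convergence, we may take the index set to be finite.

**One sample.** Let $X$ be one of the processes and $c$ any deterministic function of $g$. Put $c'=c-\mathbb E[X^2]$ and $W=\max(c'-X)$, and let $g_0$ maximize $c'$. Then $Y=c'(g_0)-W$ lies in $[0,X(g_0)]$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\log\mathbb Ee^W\le\mathbb EW+\tfrac12\mathbb E[X(g_0)^2].$$

Also, $c'-X\le\frac12c'+\frac12(c-2X)$, so $W\le\frac12c'(g_0)+\frac12\max(c-2X)$. The second moments cancel, leaving

$$\log\mathbb Ee^W\le\tfrac12c(g_0)+\tfrac12\mathbb E\max(c-2X)\le\mathbb E\max\big(c-(1-\sigma)X\big).\tag{5}$$

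**Many samples.** For $0\le k\le N$, let

$$W_k=\max\Big(\sum_i\mathbb EX_i-\sum_{i\le k}\big(X_i+\mathbb E[X_i^2]\big)-\sum_{i>k}(1-\sigma_i)X_i\Big).$$

Let $\mathbb E_k$ integrate over $(X_k,\sigma_k)$, and $\mathbb E_{>k}$ over all later pairs. With the other pairs fixed, (5) says that $\log\mathbb E_ke^{W_k}\le\mathbb E_kW_{k-1}$. The map $W\mapsto\log\mathbb E_ke^W$ is convex by Hölder's inequality. Hence

$$\log\mathbb E_k\exp(\mathbb E_{>k}W_k)\le\mathbb E_{>k}\log\mathbb E_ke^{W_k}\le\mathbb E_{>k-1}W_{k-1}.$$

Thus $\mathbb E\exp(\mathbb E_{>k}W_k)$ is nonincreasing in $k$, and

$$\log\mathbb Ee^{W_N}\le\mathbb EW_0\le\mathbb E\max\sum_i(\mathbb EX_i-X_i)+\mathbb E\max\sum_i\sigma_iX_i.$$

Now apply (3). ∎

### 4.2 Multi-task learning

*Proof of Theorem 3.* Dividing the losses by $b$, we may assume $b=1$. We may also assume $\delta\ge\log2$, since the claim is otherwise empty.

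Fix $\lambda\in(0,1/12]$ and put $s=\alpha/\lambda^2$. For each integer $k\ge1$, (2) gives $\varphi(ks)\le k\alpha/\lambda$. Apply Lemma 1 to $X_i(g)=\lambda g_i$ on $\{Pg\le ks\}$, and use $g_i^2\le g_i$. By Markov's inequality, outside an event of probability $e^{-2k\delta}$,

$$(1-\lambda)Pg-\hat Pg\le3\varphi(ks)+\frac{2k\delta}{\lambda N}\le\frac{5k\alpha}\lambda\qquad\text{whenever }Pg\le ks.$$

These failure probabilities sum to at most $e^{-\delta}$. Outside the union of these events, taking $k=\lfloor Pg/s\rfloor+1$ gives

$$(1-6\lambda)Pg\le\hat Pg+5\alpha/\lambda\qquad\text{for all }g\in\mathcal G.\tag{6}$$

Now fix one $g\in\mathcal G$. Since $e^x\le1+x+x^2$ on $[0,1]$, we have $\mathbb Ee^{\lambda N\hat Pg}\le e^{\lambda(1+\lambda)NPg}$. Outside another event of probability $e^{-\delta}$,

$$\hat P\hat g\le\hat Pg\le(1+\lambda)Pg+\alpha/\lambda.$$

Together with (6) at $\hat g$, this gives $(1-6\lambda)(P\hat g-Pg)\le7\lambda Pg+6\alpha/\lambda$. For the deterministic choice $\lambda=\min\{1/12,\sqrt{\alpha/Pg}\}$,

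$$P\hat g-Pg\le14\lambda Pg+12\alpha/\lambda\le26\sqrt{\alpha Pg}+144\alpha.$$

Let $Pg$ decrease to $L^*$ and use continuity of probability. ∎

### 4.3 Transfer learning

*Proof of Theorem 1.* Put $\Delta=26\sqrt{L^*_{\rm source}\alpha_{\rm source}}+144\alpha_{\rm source}$. By Theorem 3 for the source class, $R_{\rm source}(\hat{\boldsymbol f},\hat h)\le L^*_{\rm source}+\Delta$ with probability at least $1-2e^{-\delta}$. Diversity then gives

$$\tilde L:=\inf_{f\in\mathcal F_0}R_{\rm target}(f,\hat h)\le L^*_{\rm target}+\varepsilon+\Delta/\nu.$$

Condition on the source sample and apply Theorem 3 to the target class. With probability at least $1-2e^{-\delta}$,

$$R_{\rm target}(\hat f_0,\hat h)\le\tilde L+26\sqrt{\tilde L\,\alpha_{\rm target}}+144\alpha_{\rm target}.$$

Substitute the bound on $\tilde L$ and use $26\sqrt{\alpha_{\rm target}\Delta/\nu}\le\Delta/\nu+169\alpha_{\rm target}$. ∎

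## 5 Discussion

**The cross term is necessary.** Take $\mathcal X=\mathcal Y=\{0,1\}$ with the squared loss, and let $\mathbb P(x=1)=\frac12+\frac1{2\sqrt m}$ in every task. The source labels are zero and the target label is $x$. Let

$$\mathcal H=\{\mathrm{id},0\},\qquad\mathcal F=\{0\},\qquad\mathcal F_0=\{\mathbf 1_{z=1},\mathbf 1_{z\ne1}\},\qquad h^*=\mathrm{id}.$$

Both optimal risks are zero, and the tasks are $(1,\varepsilon)$-diverse with $\varepsilon=\frac12-\frac1{2\sqrt m}$. The source losses vanish identically. The target class has two elements, so a second moment bound gives $\varphi(s)\le\sqrt{2s/m}$, and we may take $r^*_{\rm target}=2/m$. For $n=m$ and $\delta=4$, the printed theorem therefore asserts a target risk of $\varepsilon+O(1/m)$, with failure probability at most $4e^{-4}<0.08$.

However, $\hat h=0$ is a source ERM. With this representation, the target ERM predicts the majority label. By the central limit theorem, that label is $0$ with probability tending to $\mathbb P(\gamma_1<-1)>0.15$. The risk is then $\varepsilon+m^{-1/2}$, a contradiction for large $m$. The excess has the order $\sqrt{\varepsilon\alpha_{\rm target}}$ appearing in (4).

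The original proof loses this term in its Theorem 14, where an estimate for the source tasks is applied to the target representation error.

**The original proof for smooth losses.** For the normalized empirical $L_2$ metric on $N$ points, Sudakov's inequality bounds the square root of the log covering number at radius $\eta$ by a multiple of $\sqrt N\,\mathfrak G_N/\eta$. The proof of Theorem 16 in Watkins et al. [2023] omits the factor $\sqrt N$, and restoring it destroys the rate. Appendix A shows that their Theorem 2 is nevertheless true.

## 6 Conclusion

For non-negative losses, the concentration needed for optimistic transfer bounds follows from the one-sample inequality (5). A union bound then gives the ERM guarantee, and task diversity joins two copies of it. We do not know whether the logarithmic factors for smooth losses are optimal.

## References

- P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.
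- J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.
- W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR* 25, 2024.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
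- P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- A. Watkins, E. Ullah, T. Nguyen-Tang and R. Arora. Optimistic rates for multi-task representation learning. *NeurIPS*, 2023.
- N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR* 19, 2018.

## A Smooth learning bounds

### A.1 Preliminaries

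For $T\subset\mathbb R^N$, put $\mathfrak R(T)=\mathbb E\sup_{x\in T}\langle\sigma,x\rangle$ and $\mathfrak G(T)=\mathbb E\sup_{x\in T}\langle\gamma,x\rangle$. Let $\mathcal N(T,\eta)$ be the Euclidean covering number with centers in $T$. We use the following textbook facts [Wainwright, 2019, Chapter 5].

- **Comparison.** We have $\mathfrak R(T)\le\sqrt{\pi/2}\,\mathfrak G(T)$. Moreover, $\mathfrak G$ does not increase under a 1-Lipschitz map between Euclidean sets.
- **Sudakov.** For $\eta>0$, $\eta\sqrt{\log\mathcal N(T,\eta)}\lesssim\mathfrak G(T)$.
- **Dudley.** For $\eta>0$, $\mathfrak G(T)\lesssim\eta\sqrt N+\int_\eta^\infty\sqrt{\log\mathcal N(T,s)}\,ds$.

The last two are used only to separate $\mathcal F$ from $\mathcal H$.

Say that $U\subset\mathbb R^N$ has *weighted width at most $\Gamma$* if $\mathfrak G(aU)\le\Gamma\|a\|$ for all $a\in\mathbb R^N$. Taking $a$ to be a basis vector shows that each coordinate of $U$ then ranges over an interval of length at most $\sqrt{2\pi}\,\Gamma\le3\Gamma$.

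### A.2 Rademacher complexity of squares

Throughout this subsection, $U$ has weighted width at most $\Gamma$, and $\tau_k=2^{-k}\Gamma$. The first lemma provides one net that works for all weights.

**Lemma 2.** *For each $k\ge1$ there is $U_k\subseteq U$, with $|U_k|\le(2^kN)^{4^k}$, such that for all $u\in U$ and $w\in[0,\infty)^N$ some $v\in U_k$ satisfies*

$$\sum_iw_i|u_i-v_i|\le6\tau_k\sum_iw_i.$$

*Proof.* Put $q=4^k$. For each sequence $(i_1,\dots,i_q)$ of coordinates, the projection of $U$ lies in a cube of side $3\Gamma$. Partition it into $2^{kq}$ cells of side $3\tau_k$, and keep one element of $U$ for each occupied cell. These elements, over all $N^q$ sequences, form $U_k$.

We may assume $\sum_iw_i=1$. Draw $i_1,\dots,i_q$ independently from $w$, and let $a_i^2$ count the occurrences of $i$, so that $\|a\|=\sqrt q$. By (3) and comparison,

$$\mathbb E\sup_{v\in U}\Big(\sum_iw_i|u_i-v_i|-\frac1q\sum_{j=1}^q|u_{i_j}-v_{i_j}|\Big)\le\frac{\sqrt{2\pi}}q\,\mathbb E\,\mathfrak G(aU)\le3\tau_k.$$

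Fix a sequence for which the supremum is at most $3\tau_k$, and let $v$ be the element kept for the cell of $u$. ∎

**Proposition 1.** *If $N\ge2$, $U\subset[0,\infty)^N$ and $\|u\|\le B$ on $U$, then*

$$\mathfrak R(\{u^2:u\in U\})\lesssim\Gamma B\log N.$$

*Proof.* Assume $\Gamma,B>0$, since otherwise $U$ is a single point. Put $K=\lceil\log_2N\rceil$ and fix $v^0\in U$.

**Envelopes.** For each $u\in U$ we choose $v^1,\dots,v^K$ successively. Write

$$a^k=2\max(v^0,\dots,v^k),\qquad I_k=\{i:u_i>a_i^k\}.$$

Choose $v^k\in U_k$ by Lemma 2 with weights $w=u^3\mathbf 1_{I_{k-1}}$. The sets $I_k$ decrease, and $u_i\le2|u_i-v_i^k|$ on $I_k$. Therefore $u_i\le6\Gamma$ on $I_0$, and

$$\sum_{i\in I_k}u_i^4\le12\tau_k\sum_{i\in I_{k-1}}u_i^3\qquad(k\ge1).$$

For $i\in I_0$, let $k(i)$ be the last $k\le K$ with $i\in I_k$. Summing a geometric series and applying Cauchy–Schwarz gives

$$\begin{aligned}S:=\sum_{k=0}^K\sum_{i\in I_k}\frac{u_i^4}{\tau_k^2}&\le36B^2+24\sum_{k=0}^{K-1}\sum_{i\in I_k}\frac{u_i^3}{\tau_k}\\&\le36B^2+48\sum_{i\in I_0}\frac{u_i^3}{\tau_{k(i)}}\le36B^2+48B\sqrt S.\end{aligned}$$

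Hence $\sqrt S\le49B$.

**Decomposition.** Write

$$u^2=\min(u,a^0)^2+\sum_{k=1}^Kx^k+z,\qquad x^k=\min(u,a^k)^2-\min(u,a^{k-1})^2.$$

The $i$th coordinate of the first term is a $4v_i^0$-Lipschitz function of $u_i$. By comparison, this term contributes at most $\sqrt{\pi/2}\,\mathfrak G(4v^0U)\le6\Gamma B$ to $\mathfrak R$. The remainder satisfies $0\le z\le u^2\mathbf 1_{I_K}$, so $\|z\|_1\le\sqrt N\,\tau_K\sqrt S\le49\Gamma B$. Similarly, $0\le x^k\le u^2\mathbf 1_{I_{k-1}}$, so

$$\sum_{k=1}^K\|x^k\|^2/\tau_{k-1}^2\le S\lesssim B^2.\tag{7}$$

**Union over envelopes.** Fix $k$ and group the elements $u\in U$ by their history $(v^1,\dots,v^k)$. There are $M_k$ groups, with $\log M_k\lesssim4^k\log N$. Within a group, $x_i^k$ is a fixed $4v_i^k$-Lipschitz function of $u_i$, because either $a_i^k=a_i^{k-1}$ and it vanishes, or $a_i^k=2v_i^k$. Thus the set $A$ of vectors $x^k$ from one group has $\mathfrak R(A)\le6\Gamma B$.

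For $\lambda>0$, Lemma 1 with $X_i(x)=\lambda(1-\sigma_i)x_i$, and fresh signs on its right-hand side, gives

$$\mathbb E\exp\sup_{x\in A}\big(\lambda\langle\sigma,x\rangle-2\lambda^2\|x\|^2\big)\le e^{6\lambda\mathfrak R(A)}.$$

Summing over groups and applying Jensen's inequality,

$$\mathbb E\sup_{u\in U}\big(\langle\sigma,x^k\rangle-2\lambda\|x^k\|^2\big)\le36\Gamma B+\frac{\log M_k}\lambda.$$

Take $\lambda=\theta/\tau_{k-1}^2$ and sum over $k$. By (7) and the bounds on the other two terms,

$$\mathfrak R(\{u^2:u\in U\})\lesssim K\Gamma B+\theta B^2+\frac{K\Gamma^2\log N}\theta.$$

Choose $\theta=\Gamma(\log N)/B$. ∎

### A.3 Proof of Theorem 2

**Weights as repetitions.** For any class $\mathcal Q$, points $z_1,\dots,z_n$ and $a\in\mathbb R^n$,

$$\mathbb E\sup_{q\in\mathcal Q}\sum_ia_i\langle\gamma_i,q(z_i)\rangle\le2\sqrt n\,\mathfrak G_n(\mathcal Q)\|a\|.\tag{8}$$

To see this, take $\|a\|=1$, repeat $z_i$ exactly $\lceil na_i^2\rceil$ times, and pad the list to length $2n$. By comparison, the left side is at most $n^{-1/2}$ times the unnormalized Gaussian width on this list. Splitting the list in half bounds that width by $2n\mathfrak G_n(\mathcal Q)$.

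In particular, on any target sample the prediction vectors have weighted width at most

$$\Gamma_{\rm target}=2\sqrt m\,\mathfrak G_m(\mathcal F_0\circ\hat h).$$

**The source predictions.** Let $N=nt$ and $\Gamma_0=\sqrt N\,(L\mathfrak G_N(\mathcal H)+\mathfrak G_n(\mathcal F))$. Fix a sample and a unit vector $a$. Let $T$ be the set of vectors $(a_if_{j(i)}(h(x_i)))_{i\le N}$, where $j(i)$ is the task of example $i$.

By (8) and Sudakov's inequality, the vectors $(La_ih(x_i))_i$ have an $\eta$-cover of log-size $\lesssim\Gamma_0^2/\eta^2$. Fix one of its centers $h$, and let $a^{(j)}$ be the block of $a$ for task $j$. By (8), the part of $T$ with this $h$ has Gaussian width at most

$$2\sqrt n\,\mathfrak G_n(\mathcal F)\sum_{j=1}^t\|a^{(j)}\|\le2\Gamma_0.$$

It therefore also has an $\eta$-cover of log-size $\lesssim\Gamma_0^2/\eta^2$. Since every $f_j$ is $L$-Lipschitz, the union of these covers is a $2\eta$-cover of $T$.

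Thus $\sqrt{\log\mathcal N(T,\eta)}\lesssim\Gamma_0/\eta$. In particular, $\mathcal N(T,\eta)=1$ once $\eta$ exceeds a constant multiple of $\Gamma_0$. Dudley's inequality with $\eta=\Gamma_0/\sqrt N$ shows that the source predictions have weighted width at most some $\Gamma_{\rm source}\lesssim\Gamma_0\log N$.

**The fixed points.** Consider either stage, with its $N$ and $\Gamma$. Suppressing the label, smoothness and non-negativity give

$$0\le\ell\big(z-\ell'(z)/H\big)\le\ell(z)-\ell'(z)^2/(2H).$$

So $\sqrt{\ell+\eta}$ is $\sqrt H$-Lipschitz for every $\eta>0$, and hence so is $\sqrt\ell$. By comparison, $U=\{(\sqrt{g_i})_i:Pg\le s\}$ has weighted width at most $\sqrt H\,\Gamma$.

Apply Proposition 1 conditionally on the sample, with $B^2=N\sup_{Pg\le s}\hat Pg$. Put $\kappa=C\Gamma\sqrt{H/N}\log N$, where $C$ is its absolute constant. Jensen's inequality and (3) give

$$\varphi(s)\le\kappa\,\mathbb E\sqrt{\sup_{Pg\le s}\hat Pg}\le\kappa\sqrt{s+2\varphi(s)}.\tag{9}$$

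Consequently $\varphi(s)\le\kappa\sqrt s+2\kappa^2$. We may therefore take $\psi(r)=\kappa\sqrt{br}+2b\kappa^2$, which is sub-root with fixed point $4b\kappa^2$. Substituting $\Gamma_{\rm target}$ and $\Gamma_{\rm source}$ proves both bounds. ∎

**Remark 1** (Empirical localization). Theorems 1 and 3 also hold, with other absolute constants, if $\psi(r)$ instead bounds $b$ times the empirical Rademacher average of $\{g:\hat Pg\le r/b\}$ on every sample. Indeed, $\psi(r)\le\sqrt{r^*(r+r^*)}$ for all $r$. With $\rho=r^*/b$, the argument for (9) gives $\varphi(s)\le\sqrt{\rho(s+2\varphi(s)+\rho)}$, and so $\varphi(s)\le\sqrt{\rho s}+3\rho$. The class therefore has a fixed point of at most $6r^*$ in the sense of Section 2.
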